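# THE SPARSITY THRESHOLDS OF GUMBEL MATCHING ON EXPANDERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gumbel matching adds independent Gumbel noise to an $n\times n$ score matrix and returns the best assignment, as a substitute for a draw from the Gibbs distribution. We determine the worst-case error of this substitution, up to logarithmic factors, when the doubly stochastic scaling of the exponentiated scores has a constant spectral gap and entries at most $1/d$, for $d$ at least a fixed power of $\log n$. The scores may be unbounded, and almost all entries may be forbidden. The Kullback–Leibler divergence in both directions is $\tilde O(n/d^2)$, and an explicit correction of the scores lowers it to $\tilde O(n/d^3)$. A family of examples attains both rates, the second whatever score matrix is given to the optimizer. One perturbed optimization is therefore an asymptotically exact sampler on this class when $d$ exceeds $n^{1/2}$, or $n^{1/3}$ after the correction, by a polylogarithmic factor. Below $n^{1/2}$ the uncorrected sampler can be asymptotically singular to the Gibbs distribution. Below $n^{1/3}$ the divergence can be unbounded under every deterministic correction.

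## 1 INTRODUCTION

A maximum-weight assignment can be found in polynomial time, while summing over all assignments means computing a permanent (Valiant, 1979). Perturb-and-MAP (Papandreou & Yuille, 2011) tries to get samples at the price of optimization, by maximizing randomly perturbed scores. With one Gumbel variable per entry of an assignment problem the method is called Gumbel matching (Mena et al., 2018). Its outputs are used as if they came from the Gibbs distribution, which weights each permutation by the exponential of its score.

Anonymous (2027) proved that this is never exact at all scores once there are three rows, whatever the noise. That paper also computed the law of Gumbel matching as an integral of a determinant. By expanding the integral at zero scores it found a calibration, a change of the scores fed to the optimizer, that cancels the first-order error, and showed that no deterministic calibration cancels the second-order error. These expansions hold $n$ fixed and let the scores vanish. They leave open the size of the error on a large instance in which each row has few plausible columns.

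> *How concentrated can the rows be before one perturbed optimization stops sampling the Gibbs distribution? How much further can the best calibration go?*

We answer both questions on expanders. Let $S$ be the doubly stochastic scaling of the exponentiated scores, and let $B=S-\frac1n\mathbf 1\mathbf 1^\top$. We assume that the operator norm of $B$ is bounded away from one, and that no entry of $S$ exceeds $1/d$, where $d$ is at least a fixed power of $\log n$. The uniform distribution on the perfect matchings of a $d$-regular bipartite spectral expander is one example.

The first answer is $d\approx n^{1/2}$. The divergence between the two laws is $\tilde O(n/d^2)$ (Theorem 2), and there are instances whose total variation distance tends to one whenever $d=o(n^{1/2})$ (Theorem 4).

The second answer is $d\approx n^{1/3}$. Replacing the scores $\theta$ by
$$\theta+B(I-B^\top B)^{-1}$$
lowers the divergence to $\tilde O(n/d^3)$ (Theorem 3). On the same instances no score matrix achieves less than a constant times $n/d^3$ (Theorem 4). So $n/d^3$ is, up to logarithms, the worst-case divergence between a Gibbs distribution of this class and the entire family of Gumbel matching laws.

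Both answers come from evaluating the integral. The likelihood ratio of the two laws at a permutation matrix $P$ is $\det(I-P^\top B)$, times a factor whose logarithm changes by only $\tilde O(d^{-2})$ per reassigned row (Theorem 1). This determinant can vary by a factor exponential in $n/d$, so it cannot be treated as a bounded perturbation. We control it with a transportation inequality for the Gibbs distribution (Proposition 2).

## 2 Preliminaries

**Notation.** $J=\frac1n\mathbf 1\mathbf 1^\top$, $\circ$ is the entrywise product, $\|\cdot\|$ the Euclidean or operator norm, and $\|\cdot\|_\infty$ the largest absolute entry of a vector or matrix. A permutation $\sigma$ has the matrix $(P_\sigma)_{ij}=\mathbf 1\{j=\sigma(i)\}$, and $A^\sigma=\prod_iA_{i\sigma(i)}$.

The distance between two permutations is the number of columns that they give to different rows. Lipschitz constants refer to this distance, and $\mathcal W(\mu,\mu')$ is the least expected distance over couplings of $\mu$ and $\mu'$. We write $\mathrm{SKL}(\mu,\mu')=\mathrm{KL}(\mu\|\mu')+\mathrm{KL}(\mu'\|\mu)$. Pinsker's inequality gives $\mathrm{TV}\le\frac12\sqrt{\mathrm{SKL}}$.

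### 2.1 Expanding Scores

A score matrix $\theta$ has entries in $\mathbb R\cup\{-\infty\}$, and a permutation is allowed if its score $\langle\theta,P_\sigma\rangle$ is finite. The Gibbs distribution is $p_\theta(\sigma)\propto e^{\langle\theta,P_\sigma\rangle}$. The law of Gumbel matching, $Q_\theta$, is the law of $\arg\max_\sigma\langle\theta+\xi,P_\sigma\rangle$ for independent standard Gumbel variables $\xi_{ij}$. Adding a constant to a row or column of $\theta$ changes neither.

**Definition 1** (expanding scores)**.** The matrix $\theta$ is $(d,\gamma)$-expanding if multiplying the rows and columns of $(e^{\theta_{ij}})$ by positive numbers gives a doubly stochastic matrix $S$ with
$$\|S\|_\infty\le 1/d,\qquad \|B\|\le1-\gamma,\qquad\text{where } B=S-J.$$

Take a $d$-regular bipartite graph with second singular value at most $(1-\gamma)d$. The scores $0$ on its edges and $-\infty$ elsewhere are $(d,\gamma)$-expanding. Scores bounded by $b$ in absolute value have $e^{-4b}\le nS_{ij}\le e^{4b}$, so they are $(e^{-4b}n,e^{-4b})$-expanding.

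**Standing assumptions.** In all statements $\gamma\in(0,1]$ is fixed, $n\ge n_0(\gamma)$, and $(\log n)^{C_0}\le d\le n$ for a sufficiently large constant $C_0$. The constants $c,C>0$ depend only on $\gamma$, and $\tilde O(x)$ is a quantity of absolute value at most $C(\log n)^Cx$. These constants do not depend on $C_0$, which is chosen last, so that every quantity $\tilde O(d^{-1/2})$ below tends to zero.

### 2.2 The Determinant Integral

For $y\in\mathbb R^n$ and $w=e^y$, put
$$R(w)_{ij}=\frac{S_{ij}w_j}{(Sw)_i},\qquad \psi(w)=\frac{\prod_jw_j}{\prod_i(Sw)_i},\qquad D_\sigma(w)=\det\big(I-P_\sigma^\top R(w)+J\big).$$
All three are invariant under rescaling $w$. We call $w$ the potentials, and integrate over $y$ with $y_1=0$.

**Proposition 1** (Anonymous, 2027, Theorem 2)**.** *For every permutation $\sigma$,*
$$Q_\theta(\sigma)=\frac{S^\sigma}{n}\,\mathcal I(\sigma),\qquad \mathcal I(\sigma)=\int_{\mathbb R^{n-1}}\psi(w)D_\sigma(w)\,dy .$$

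The cited theorem assumes finite scores. Appendix A.1 extends it to expanding scores with forbidden entries.

## 3 The Law Without the Integral

**Theorem 1** (the likelihood ratio)**.** *If $\theta$ is $(d,\gamma)$-expanding, then on the allowed permutations*
$$\frac{Q_\theta(\sigma)}{p_\theta(\sigma)}=\det(I-P_\sigma^\top B)\,e^{r(\sigma)},$$
*where $r$ is $\tilde O(d^{-2})$-Lipschitz. The determinant is positive, and its logarithm is $\tilde O(d^{-1})$-Lipschitz.*

The determinant is $D_\sigma(\mathbf 1)$, although the potentials do not concentrate near $\mathbf 1$. Given $\sigma$, they behave like independent exponential variables, multiplied by an independent correction of relative size $\tilde O(d^{-1/2})$. Both kinds of fluctuation average out to first order.

To obtain this description, we show that a resampling chain for the potentials returns from a neighborhood of a good set into that set. The boundary layer of the good set then has almost no mass. After a change of variables the law of the potentials is log-concave, which excludes any substantial mass beyond the layer. The proof is in Appendix A.

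## 4 The Distance to the Gibbs Distribution

For a set $V$ of columns, let $\mathcal W_V$ be defined like $\mathcal W$, counting only the columns in $V$.

**Proposition 2** (transportation inequality)**.** *Let $\theta$ be $(d,\gamma)$-expanding, let $\mu$ be a distribution on the allowed permutations, and put $H=\mathrm{KL}(\mu\|p_\theta)$.*

*(a) If $V$ is a uniformly random set of $k\le n-n(\log n)^{20}/d$ columns, then $\mathbb E\,\mathcal W_V(\mu,p_\theta)\le\tilde O(\sqrt{nH})+n^{-10}$.*

*(b) $\mathcal W(\mu,p_\theta)=\tilde O(\sqrt{nH}+n/d)$.*

The proof, in Appendix B, reveals the partners of the columns in random order. Until the last $\tilde O(n/d)$ columns, the remaining instance is still expanding. In an expanding instance, forcing one entry into the assignment moves only polylogarithmically many others on average.

**Theorem 2** (Gumbel matching without calibration)**.** *If $\theta$ is $(d,\gamma)$-expanding, then*
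$$\mathrm{SKL}(p_\theta,Q_\theta)=\tilde O(n/d^2),\qquad \mathrm{TV}(p_\theta,Q_\theta)=\tilde O(\sqrt n/d),\qquad \mathcal W(p_\theta,Q_\theta)=\tilde O(n/d).$$

*Proof.* Let $F=\log(Q_\theta/p_\theta)$. By Theorem 1 and Proposition 2(b),
$$\mathrm{SKL}=\mathbb E_{Q_\theta}F-\mathbb E_{p_\theta}F\le\tilde O(1/d)\,\mathcal W(Q_\theta,p_\theta)\le\tilde O(1/d)\big(\sqrt{n\,\mathrm{SKL}}+n/d\big).$$
Solving this inequality gives the first bound. Pinsker's inequality and Proposition 2(b) give the others. □

The last bound is informative below the threshold too. Even for polylogarithmic $d$, the perturbed optimum can be coupled with a Gibbs sample so that they differ in a vanishing fraction of the rows.

## 5 Calibration

A calibration runs the optimizer on a score matrix $\eta$ chosen as a function of $\theta$. It can cancel the linear part of $P\mapsto\log\det(I-P^\top B)$. The gradient of this function at $P=S$ is $-K$, where
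$$K=B(I-B^\top B)^{-1}.$$

**Theorem 3** (calibrated Gumbel matching)**.** *If $\theta$ is $(d,\gamma)$-expanding and $\eta=\theta+K$, then*
$$\mathrm{SKL}(p_\theta,Q_\eta)=\tilde O(n/d^3),\qquad \mathrm{TV}(p_\theta,Q_\eta)=\tilde O\big(\sqrt{n/d^3}\big).$$

The correction is computed once, by one matrix scaling and one inversion, after which each draw is a single assignment problem. For bounded scores the total variation distance is $\tilde O(1/n)$. For small $\theta$ with zero row and column sums, $B=\theta/n+O(\|\theta\|^2)$, so $\eta=\frac{n+1}n\theta+O(\|\theta\|^2)$. This recovers the first-order temperature $n/(n+1)$ of Anonymous (2027).

After the correction, the gradient of the log-likelihood ratio is $\tilde O(d^{-3/2})$ at typical permutations. Proposition 2(b) alone would then give $n/d^{5/2}$, because of its term $n/d$. The proof in Appendix C avoids that loss. The log-determinant is essentially a polynomial of low degree, so its expectation can be extrapolated from random subsets of the columns, where Proposition 2(a) applies.

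## 6 Lower Bounds

**Theorem 4** (both rates are attained)**.** *Let $d$ be an integer and let $n\ge4d$ be a multiple of $2d$. There is a $(d,\frac12)$-expanding score matrix $\theta$ with the following properties.*

*(a) $\mathrm{KL}(p_\theta\|Q_\theta)\ge cn/d^2$. If $n\to\infty$ with $d=o(\sqrt n)$, then $\mathrm{TV}(p_\theta,Q_\theta)\to1$.*

*(b) $\mathrm{KL}(p_\theta\|Q_\eta)\ge cn/d^3$ for every score matrix $\eta$.*

The divergence in (b) is the one that maximum likelihood minimizes. The bound therefore applies to a Gumbel matching model fitted to any amount of Gibbs data.

The example consists of $n/(2d)$ pairs of blocks. Each pair contributes a count that fluctuates by about $\sqrt d$. As a function of that count, the log-determinant has slope of order $1/d$ and curvature of order $1/d^2$. A calibration can remove the slope but not the curvature. The proof is in Appendix D.

## 7 Related Work

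The closest work is Anonymous (2027), from which we take Proposition 1 and the notion of calibration. Its error analysis is local at zero scores. Papandreou & Yuille (2011) observed that the perturb-and-MAP likelihood is log-concave in the scores, which we use in Theorem 4(b). Hazan et al. (2013) sample Gibbs distributions by enlarging the model or by calling the optimizer repeatedly, whereas our results concern one call on the original problem. Mordant (2026) proves a central limit theorem for the random assignment problem, a statement about the optimal value.

Every Gibbs distribution on permutations can be sampled approximately in polynomial time by Markov chains (Jerrum et al., 2004; Chen et al., 2026), and very dense instances admit rejection samplers (Huber & Law, 2008; He, 2025). Our subject is the accuracy of perturb-and-MAP, and we make no claim about running times. The matrix $I-B^\top B$ also appears in McCullagh's (2014) approximation of dense permanents.

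Several tools are adapted from elsewhere.

- Lemma B.1(a) is a switching argument in the sense of McKay & Wormald (1990). Gamarnik & Katz (2010) use short alternating paths in expanders, and Granet & Joos (2024) estimate edge marginals in dense regular expanders.
- Lemma B.1(b) is a form of coupling independence (Chen & Zhang, 2023), proved by a recursive coupling in the style of Goldberg et al. (2005). Passing from such couplings to a transportation inequality is Marton's (1996) method.
- Lemma B.2 is a simple case of the stability of matrix scaling under a spectral gap, studied by Kwok et al. (2019).
- The convexity in Appendix A.3 is that of the Perron root (Kingman, 1961), and the antichain argument in Appendix D follows Erdős (1945).

## 8 Conclusion

For $(d,\gamma)$-expanding scores with $d$ at least polylogarithmic, the worst-case divergence between Gumbel matching and the Gibbs distribution is $n/d^2$ without calibration and $n/d^3$ with the best deterministic calibration, up to logarithmic factors. The upper bounds need square instances and a spectral gap. The lower bounds use weighted instances, and the one for calibrations is in Kullback–Leibler divergence only. It does not cover randomized calibrations, and whether these can pass $n^{1/3}$ remains open.

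## A The Likelihood Ratio

Throughout the appendices, $\ell=\log n$ and $\tau=\lceil\ell^2\rceil$. A quantity is *negligible* if it is $O(e^{-c\ell^2})$, and an event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Polynomial multiples of negligible quantities are negligible. We use four standard facts.

**(F1)** A product of $k\ge1$ factors $S$ or $S^\top$, interleaved with permutation matrices, has entries at most $1/d$. It is within $(1-\gamma)^k$ of $J$ in operator norm, because $BJ=JB=0$.

**(F2)** Let $g$ have independent standard exponential entries, and let $a$ be fixed with $\|a\|_1\le1$ and $\|a\|_\infty\le1/d$. Bernstein's inequality gives $|\langle a,g-\mathbf 1\rangle|\le\ell/\sqrt d$ w.o.p.

**(F3)** Let $Z_j$ be independent centered square matrices of size at most $n$, with $\|Z_j\|\le b$ and with $\|\sum\mathbb EZ_jZ_j^\top\|$ and $\|\sum\mathbb EZ_j^\top Z_j\|$ at most $v$. Then $\mathbb P(\|\sum Z_j\|\ge t)\le2n\exp(-t^2/(2v+2bt/3))$ (Tropp, 2012, Theorem 1.6).

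We use this as follows. Let $X,Y$ have norm $O(1)$, and let the columns of $X$ and the rows of $Y$ have squared length $O(1/d')$, where $d'\ge\ell^6$. If the $\zeta_j$ are independent and centered, with variance $O(1)$ and $|\zeta_j|\le\ell^2$, then $\|X\operatorname{diag}(\zeta)Y\|\le\ell/\sqrt{d'}$ w.o.p.

**(F4)** A measure $\mu$ with a log-concave density satisfies $\mu((1-\lambda)A+\lambda A')\ge\mu(A)^{1-\lambda}\mu(A')^\lambda$ for $0<\lambda<1$ (Prékopa, 1973).

### A.1 Decay of the Integrand

Write $\operatorname{osc}y=\max y-\min y$.

**Lemma A.1.** *For all $y$ and $\sigma$, $\ \psi(w)\le2\exp(-\gamma\operatorname{osc}y/(8n))$ and $0<D_\sigma(w)\le2^n$.*

*Proof.* The matrix $P_\sigma^\top R(w)$ is stochastic, and it is irreducible by (F1). So $D_\sigma$ is the product of $1-\lambda$ over its $n-1$ eigenvalues $\lambda\ne1$, which gives the second claim.

For the first, center $y$ and let $Z_i=y_j-(Sy)_i$, with $j$ drawn from row $i$ of $S$. Then $\psi=\prod_i(\mathbb Ee^{Z_i})^{-1}$, and every factor is at most one. Moreover
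$$\sum_i\mathbb EZ_i^2=\|y\|^2-\|Sy\|^2\ge\gamma(\operatorname{osc}y)^2/4 .$$
Since $|Z_i|\le\operatorname{osc}y$ and $\mathbb EZ_i=0$, some $i$ has $\mathbb E(Z_i)_+\ge\gamma\operatorname{osc}y/(8n)$. For that $i$,
$$\mathbb Ee^{Z_i}\ge\max\{1,\mathbb Ee^{(Z_i)_+}-1\}\ge\tfrac12e^{\mathbb E(Z_i)_+}.\qquad\square$$

To obtain Proposition 1 when $S$ has zeros, apply it to $(1-s)S+sJ$ and let $s\downarrow0$. For almost every noise the optimizer is eventually the one for $S$, and the integrals converge by Lemma A.1 and dominated convergence.

The integral $\mathcal I(\sigma)$ is positive and finite for every permutation, allowed or not. Let $\nu_\sigma$ be the law of the potentials with density $\psi D_\sigma/\mathcal I(\sigma)$.

### A.2 Good Potentials

Fix $\sigma$. Replacing $S$ by $P_\sigma^\top S$, we may assume that $\sigma$ is the identity, and we drop it from the notation. Put $W=\operatorname{diag}(w)$ and $\varepsilon=\ell^6/\sqrt d$. For $s\in\{1,2\}$, let $G_s$ be the convex set of positive vectors $w$ with mean one and
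$$\|w\|_\infty\le2s\ell^2,\qquad\|Sw-\mathbf 1\|_\infty\le s\varepsilon,\qquad\|B(W-I)B\|\le s\varepsilon .$$
We say that potentials lie in $G_s$ if they do after rescaling to mean one.

**Lemma A.2.** *Let $w\in G_2$ and $R=R(w)$. Then $\|R^k\|_\infty=\tilde O(1/d)$ for $k\ge1$, and*
$$\|zR^k\|\le C\ell^2(1-\gamma/2)^k\|z\|$$
*for every row vector $z$ with sum zero. Also $D(w)\ge(\gamma/2)^n$ and $\partial\log D/\partial w_j=\tilde O(1/d)$.*

*Proof.* The entries of $R$ are $O(\ell^2/d)$, and multiplying on the left by a stochastic matrix preserves this bound.

Let $N=(\operatorname{diag}(Sw)^{-1}S-J)W$. If $z$ has sum zero, so does $zR$, and $zR=zN$. Hence $zR^k=zN^k$. In operator norm, $N=BW+O(\varepsilon\ell^2)$ and $BWB=B^2+O(\varepsilon)$, so $N^2=BN+O(\varepsilon\ell^4)$. Therefore
$$\|N^{k+1}\|\le(1-\gamma)\|N^k\|+O(\varepsilon\ell^4)\|N^{k-1}\|,$$
and induction from $\|N\|\le C\ell^2$ gives the geometric bound. The eigenvalues $\lambda\ne1$ of $R$ thus have modulus at most $1-\gamma/2$, which bounds $D$ from below.

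Finally, $\partial R_{ik}/\partial w_j=\frac{S_{ij}}{(Sw)_i}(\mathbf 1\{j=k\}-R_{ik})$. The rows of this matrix sum to zero, and $z(I-R+J)^{-1}=\sum_{k\ge0}zR^k$ for such rows $z$. Thus
$$\frac{\partial\log D}{\partial w_j}=-\sum_{k\ge0}\sum_i\frac{S_{ij}}{(Sw)_i}\big((R^k)_{ji}-(R^{k+1})_{ii}\big).$$
Each term of the outer sum is $\tilde O(1/d)$, and the terms with $k>\tau$ have a negligible total. □

Let $\sigma'$ be the transposition of $i$ and $i'$, and let $x$ be the difference of the $i$th and $i'$th basis vectors. Then $P_{\sigma'}^\top R=R-xx^\top R$. The rank-one determinant formula gives, on $G_2$,
$$\frac{D_{\sigma'}(w)}{D(w)}=1+\sum_{k\ge1}x^\top R(w)^kx,\tag{A.1}$$
and again the terms with $k>\tau$ have a negligible total.

### A.3 The Law of the Potentials

**Lemma A.3.** *Let $w$ have law $\nu$. Then $w\in G_1$ w.o.p. Moreover, $w$ can be coupled with independent random vectors $g$ and $h$ so that, w.o.p. and up to rescaling,*
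$$w_j=g_j\exp\big(h_j+\tilde O(1/d)\big)\quad\text{for all }j .$$
*Here $g$ has independent standard exponential entries, $\mathbb Eh=0$, $\mathbb E\|h\|^2\le n$, and $\|h\|_\infty\le2\tau\ell/\sqrt d$ w.o.p.*

*Proof.* **Step 1 (a resampling chain).** By Lemma A.2 and convexity, $\log D$ is $L$-Lipschitz on $G_2$ for the norm $\|\cdot\|_1$, with $L=\tilde O(1/d)$. Extend it to an $L$-Lipschitz function $f_0$ on $\mathbb R^n$. Put $f(w)=f_0(w/\bar w)$, where $\bar w$ is the mean of $w$. Let $\tilde\nu$ have density proportional to $\psi e^f$. On $G_2$ it is proportional to $\nu$.

One round of the chain starts from $w$. It draws a fresh standard exponential vector $g'$, sets $a_i=g'_i/(Sw)_i$ and $v=S^\top a$, and draws $w'$ from the density proportional to $e^{-\langle v,w'\rangle+f(w')}$ on $(0,\infty)^n$. These are the two conditional laws of the measure
$$e^{-a^\top Sw+f(w)}\,da\,dw,$$
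whose $w$-marginal is $\psi e^f\prod_jdw_j/w_j$. The measure and both steps are invariant under $(a,w)\mapsto(a/s,sw)$. So the chain, viewed up to rescaling, is reversible for $\tilde\nu$.

**Step 2 (the second draw is almost independent exponential).** Suppose $\|v-\mathbf 1\|_\infty\le\frac1{10}$. Replace $f(w')$ by $f_0(w'/\max\{\bar w',\frac12\})$. Both functions have oscillation at most $2Ln=o(n)$. They agree when $\bar w'\ge\frac12$, which fails with probability at most $e^{-cn}$ under the density proportional to $e^{-\langle v,w'\rangle}$. The replacement therefore changes the law of $w'$ negligibly.

The new function is $4L$-Lipschitz in each coordinate. The conditional density of $w'_j$ given $w'_1,\dots,w'_{j-1}$ is then $e^{-v_jw'_j}$ times a function with $4L$-Lipschitz logarithm, so its hazard rate lies in $[v_j-4L,v_j+4L]$. Let $g_j$ be its cumulative hazard at $w'_j$. The $g_j$ are independent standard exponentials, independent of the past, and
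$$w'_j=(g_j/v_j)\big(1+\tilde O(1/d)\big).$$

**Step 3 (linearization).** Start the chain from $\nu(\cdot\mid G_2)$ and run $\tau$ rounds. Put $\alpha=\log(Sw)$ and $\beta=-\log v$. Initially $\|\alpha\|_\infty\le3\varepsilon$. Suppose that $\|\alpha\|_\infty\le4\varepsilon$ at the start of a round, and expand $v_j=\sum_iS_{ij}g'_ie^{-\alpha_i}$. Since $g'$ is independent of $\alpha$, (F2) bounds the cross term $\sum_iS_{ij}(g'_i-1)\alpha_i$ by $\tilde O(1/d)$. The same expansion applies to $Sw'$ by Step 2. Hence, w.o.p. and entrywise,
$$\beta=S^\top\alpha-S^\top(g'-\mathbf 1)+\tilde O(1/d),\qquad\alpha'=S\beta+S(g-\mathbf 1)+\tilde O(1/d).$$
Each noise term has entries at most $\ell/\sqrt d$ w.o.p. The total growth over $\tau$ rounds is less than $\varepsilon$, so the bound $4\varepsilon$ persists. On the negligible event that some step fails, we continue with fresh exponentials, so that all the noise vectors are independent.

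By (F1), the contribution of the initial $\alpha$ to the last $\beta$ is a constant vector, up to a negligible error. The rest of that $\beta$ is $h+\tilde O(1/d)$, where $h$ is a sum of fewer than $2\tau$ independent centered noise terms, each multiplied by a fixed doubly stochastic matrix. This $h$ has the stated properties and is independent of the last $g$. So the final state has the asserted form.

After rescaling to mean one, the final state equals $g\circ(1+O(\ell^3/\sqrt d))$ w.o.p. It therefore lies in $G_1$ w.o.p. Indeed $\|g\|_\infty\le\ell^2$ w.o.p., the second condition follows from (F2), and the third from (F3) after truncating $g$ at $\ell^2$.

By stationarity, the law of the final state is at most $\tilde\nu/\tilde\nu(G_2)$, and on $G_2$ this bound equals $\nu(\cdot\mid G_2)$. It follows that the final law is within negligible total variation of $\nu(\cdot\mid G_2)$, and that
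$$\nu(G_1)\ge(1-\delta)\,\nu(G_2)\quad\text{for a negligible }\delta.\tag{A.2}$$
It remains to prove that $1-\nu(G_1)$ is negligible.

**Step 4 (log-concave coordinates).** Let $s$ be an independent exponential variable of rate $n$, and put
$$t_i(y,s)=y_i-\log(Se^y)_i-s .$$
Then $e^{-s}$ and $e^y$ are the Perron root and vector of the irreducible matrix $\operatorname{diag}(e^t)S$. So $(y,s)\mapsto t$ is a bijection onto the set $\Omega$ where this root is below one. Equivalently, $\Omega=\{t: t<t(y,0)\text{ entrywise for some }y\}$. This set is convex, because each $t_i(y,0)$ is concave in $y$.

We have $dt=(I-R)\,dy-\mathbf 1\,ds$. Up to sign, the Jacobian is the determinant of $I-R$ with its first column replaced by $\mathbf 1$. This is the product of $1-\lambda$ over the eigenvalues $\lambda\ne1$ of $R$, which is $D$. Since $\psi e^{-ns}=e^{\sum_it_i}$, the law $\mu$ of $t$ has density proportional to $e^{\sum_it_i}$ on $\Omega$, and is log-concave.

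While $w\in G_2$, every row vector $z$ with sum zero satisfies $z\,dy=\sum_{k\ge0}zR^k\,dt$. Lemma A.2 then gives $\operatorname{osc}(dy)\le C\ell^2\|dt\|$. Consequently, along a segment in $\Omega$ of length at most $n^{-2}$ that starts with $w\in G_1$, the potentials stay in $G_2$.

**Step 5 (no mass beyond the layer).** Let $A'=\{t\in\Omega:\|t\|\le n^5\}$, and let $A$ be the part of $A'$ where $w\in G_1$. Outside $A'$, either $s>n^4$ or $\operatorname{osc}y>n^4$. By Lemma A.1, the integral of $\psi D$ over $\operatorname{osc}y>n^4$ is at most $e^{-cn^3}$. Its integral over $\{\operatorname{osc}y\le1/n\}\subseteq G_1$ is at least $n^{-Cn}$, by Lemma A.2. Thus $1-\mu(A')$ is negligible, and (A.2) gives $\mu(A)\ge(1-\delta')\nu(G_2)>0$ for a negligible $\delta'$.

Take $\lambda=n^{-8}$. By Step 4, the potentials lie in $G_2$ throughout $(1-\lambda)A+\lambda A'$. By (F4),
$$\frac{\mu(A)}{1-\delta'}\ge\nu(G_2)\ge\mu(A)^{1-\lambda}\mu(A')^\lambda .$$
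Hence $\nu(G_1)\ge\mu(A)\ge(1-\delta')^{n^8}\mu(A')$, which differs negligibly from one. □

### A.4 Proof of Theorem 1

We first show that for $1\le k\le\tau$ and all $i,j$,
$$\mathbb E_\nu\,(R(w)^k)_{ij}=(S^k)_{ij}+\tilde O(d^{-2}).\tag{A.3}$$
The entry $(R(w)^k)_{ij}$ is at most one. It is a sum over walks $i=x_0,x_1,\dots,x_k=j$ with weights $\prod_{m=1}^kS_{x_{m-1}x_m}w_{x_m}/(Sw)_{x_{m-1}}$.

*Independent exponentials.* Take $w=g$. Suppose that $x_1,\dots,x_k$ are distinct. Weighting by $\prod_mg_{x_m}$ adds an independent exponential to each of these coordinates. So, for a vector $g^*\ge g$,
$$\mathbb E\prod_m\frac{g_{x_m}}{(Sg)_{x_{m-1}}}=\mathbb E\prod_m\frac1{(Sg^*)_{x_{m-1}}}.$$
By Jensen's inequality this is at least $(1+k/d)^{-k}$. By Hölder's inequality it is at most $\max_x\mathbb E(Sg)_x^{-k}$. Now
$$\mathbb Ee^{-s(Sg)_x}=\prod_{x'}(1+sS_{xx'})^{-1}\le(1+s/d)^{-d},$$
and integrating against $s^{k-1}/(k-1)!$ gives $\mathbb E(Sg)_x^{-k}\le\prod_{m\le k}(1-m/d)^{-1}$. Each such walk therefore has expected weight $1+\tilde O(1/d)$ times its weight under $S$.

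For any stochastic matrix $T$ and $1\le m<m'\le k$, the walks with $x_m=x_{m'}$ have total weight at most $\|T^{m'-m}\|_\infty\|T^{k-m'+m}\|_\infty\le\|T\|_\infty^2$. This is $\tilde O(d^{-2})$ for $T=S$, and w.o.p. for $T=R(g)$. So (A.3) holds with $g$ in place of $w$.

*The correction $h$.* As a function of $y$, the log-weight of a walk has a gradient of $\|\cdot\|_1$-norm at most $2k$. Its second derivative in a direction $h$ is at most $k\|h\|_\infty^2$ in absolute value. Under the coupling of Lemma A.3, w.o.p.,
$$(R(w)^k)_{ij}=\big(1+\tilde O(1/d)\big)(R(g)^k)_{ij}+\langle b(g),h\rangle,\qquad\|b(g)\|_1\le2k .$$
The last term has mean zero by independence. The exceptional event contributes negligibly, by the Cauchy–Schwarz inequality. This proves (A.3).

*Transpositions.* Let $\sigma'$ be as in (A.1). For $\sigma'$, the third condition on good potentials involves $B(W-I)P_{\sigma'}^\top B$, which differs from $B(W-I)B$ by $O(\ell^2/d)$ in norm. So the set $G_1$ of $\sigma'$ is contained in the set $G_2$ of $\sigma$. By Lemma A.3, restricting $\mathcal I(\sigma)$ and $\mathcal I(\sigma')$ to this $G_2$ changes them by negligible relative amounts. From (A.1) and (A.3),
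$$\frac{\mathcal I(\sigma')}{\mathcal I(\sigma)}=1+\sum_{k\ge1}x^\top S^kx+\tilde O(d^{-2})=\frac{D_{\sigma'}(\mathbf 1)}{D_\sigma(\mathbf 1)}+\tilde O(d^{-2}).$$
The last ratio is $1+\tilde O(1/d)$ by (F1), and $D_\sigma(\mathbf 1)=\det(I-P_\sigma^\top B)>0$.

A transposition thus changes $\log D_\sigma(\mathbf 1)$ by $\tilde O(1/d)$, and $\log\mathcal I(\sigma)-\log D_\sigma(\mathbf 1)$ by $\tilde O(d^{-2})$. Two permutations at distance $m$ are joined by at most $m$ transpositions, through permutations that need not be allowed. Since $Q_\theta/p_\theta$ is proportional to $\mathcal I$, the theorem follows. □

## B The Transportation Inequality

Put $d_0=\ell^{20}$. We identify a permutation with its set of entries. Conditioning on a set $O$ of entries means conditioning on $O\subseteq\sigma$, and $O+ij$ is $O\cup\{(i,j)\}$.

### B.1 Switchings

**Lemma B.1.** *Let $S$ be doubly stochastic of size $m\le n$, with entries at most $1/d'$ for some $d'\ge d_0/2$, and with $\|S-\frac1m\mathbf 1\mathbf 1^\top\|\le1-\gamma/2$.*

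*(a) Let $\mu(\sigma)\propto S^\sigma e^{F(\sigma)}$ with $F$ $L$-Lipschitz. Let $\mu(O)>0$, and let row $i$ and column $j$ be unused by $O$. If $\kappa=\tau(\tau+|O|)/d'+\tau L\le1/\ell$, then*
$$\mu(\sigma(i)=j\mid O)=S_{ij}(1+O(\kappa)).$$

*(b) Let $p(\sigma)\propto S^\sigma$. If $S_{ij}>0$, then $\mathcal W\big(p,\,p(\cdot\mid\sigma(i)=j)\big)\le3\tau$.*

*Proof.* *Circuits.* A circuit $\Gamma$ is a sequence of rows $i_0=i,i_1,\dots,i_\tau$ and columns $j_0=j,j_1,\dots,j_\tau$, with $i_{\tau+1}=i_0$. Its old entries $\Gamma^-$ are the pairs $(i_{s+1},j_s)$, and its new entries $\Gamma^+$ are the pairs $(i_s,j_s)$. Put
$$a(\Gamma)=m\prod_{s=1}^\tau S_{i_sj_s},\qquad a'(\Gamma)=m\prod_{s=0}^\tau S_{i_{s+1}j_s}.$$
For every $\sigma$, and every $\sigma'$ with $\sigma'(i)=j$,
$$\sum_{\Gamma^-\subseteq\sigma}a(\Gamma)=m\big((P_\sigma^\top S)^\tau\big)_{j,\sigma(i)},\qquad\sum_{\Gamma^+\subseteq\sigma'}a'(\Gamma)=m\big((SP_{\sigma'}^\top)^{\tau+1}\big)_{ii}.\tag{B.1}$$
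By (F1), both sums differ negligibly from one.

Call $\Gamma$ proper if its rows are distinct, its columns are distinct, and none of them is used by $O$. Suppose that $\sigma\supseteq O$ with $\sigma(i)\ne j$, and that $\sigma'\supseteq O+ij$. In either sum, an improper circuit is a walk that repeats a vertex or visits a vertex of $O$ at an interior time. Fix the two times of a repetition, or the time and vertex of a visit. The total weight of these walks is at most $m$ times a product of the maximal entries of two positive powers of the transition matrix, one of exponent at least $\tau/2$. It is therefore at most $2/d'$. So the improper circuits contribute $O(\kappa)$ to either sum.

*(a)* For a proper $\Gamma$, replacing $\Gamma^-$ by $\Gamma^+$ is a bijection from the permutations $\sigma\supseteq O\cup\Gamma^-$ to the permutations $\sigma'\supseteq O\cup\Gamma^+$. It moves $\tau+1$ columns, and
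$$S_{ij}\,S^\sigma a(\Gamma)=S^{\sigma'}a'(\Gamma).\tag{B.2}$$
Summing over proper circuits gives $\mu(O+ij)=S_{ij}\,\mu(O\subseteq\sigma,\ \sigma(i)\ne j)\,(1+O(\kappa))$. Since $S_{ij}\le\kappa$, this proves (a).

*(b)* Let $\Lambda_k$ be the maximum of $\mathcal W(p(\cdot\mid O),p(\cdot\mid O+ij))$ over $|O|\le k$ and all $i,j$ with $p(O+ij)>0$. Fix such $O,i,j$ with $k\le2\tau^2$ and $(i,j)\notin O$, so that $\kappa=O(\tau^3/d_0)$. Multiplying the two conditional laws by the sums in (B.1) shows that, up to negligible total variation,
$$p(\cdot\mid O)=\sum_\Gamma\pi_\Gamma\,p(\cdot\mid O\cup\Gamma^-),\qquad p(\cdot\mid O+ij)=\sum_\Gamma\pi'_\Gamma\,p(\cdot\mid O\cup\Gamma^+),$$
where $\pi_\Gamma=a(\Gamma)p(\Gamma^-\mid O)$ and $\pi'_\Gamma=a'(\Gamma)p(\Gamma^+\mid O+ij)$. The proper circuits carry mass $1-O(\kappa)$. For each of them, (B.2) and part (a) give $\pi'_\Gamma=\pi_\Gamma(1+O(\kappa))$.

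We can therefore couple the mixtures so that, with probability $1-O(\kappa)$, they select the same proper circuit. The two selected laws are then at distance at most $\tau+1$. Otherwise each selected law is obtained from $p(\cdot\mid O)$ by conditioning on at most $\tau+1$ further entries, one at a time. Hence
$$\Lambda_k\le\tau+2+O(\kappa\tau)\Lambda_{k+\tau+1}\le\tau+2+\tfrac12\Lambda_{k+\tau+1}.$$
Iterating $\tau$ times and using $\Lambda_k\le n$ gives $\Lambda_0\le2\tau+4+2^{-\tau}n\le3\tau$. □

### B.2 Random Submatrices

**Lemma B.2** (rescaling)**.** *Let $A$ be a nonnegative matrix of size $m\le n$ with $\|A-\frac1m\mathbf 1\mathbf 1^\top\|\le1-\frac34\gamma$. Suppose that its row and column sums are within $\delta\le\ell^{-2}$ of one. Then $A$ has a doubly stochastic scaling $A'$ with $A'_{ij}=A_{ij}(1+O(\ell\delta))$ and $\|A'-\frac1m\mathbf 1\mathbf 1^\top\|\le1-\gamma/2$.*

*Proof.* We move the margins of $A_{ij}e^{z_i-z'_j}$ linearly to one over a unit time interval, starting from $z=z'=0$. This requires $\Delta(\dot z,\dot z')=b$. Here $\Delta$ is the Laplacian of the current weighted bipartite graph, and $b$ has sum zero and $\|b\|_\infty\le\delta$.

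While $\|(z,z')\|_\infty\le c\gamma$, the hypothesis on $A$ shows that $\Delta$ is at least $\gamma/2$ on vectors of sum zero. Since $e^{-s\Delta}$ is also stochastic,
$$\|e^{-s\Delta}b\|_\infty\le\delta\min\{1,\sqrt{2n}\,e^{-\gamma s/2}\}.$$
So the solution $(\dot z,\dot z')=\int_0^\infty e^{-s\Delta}b\,ds$ has entries $O(\ell\delta)=o(1)$. The differential equation therefore stays in this region up to time one. Both conclusions follow. □

**Lemma B.3** (inheritance)**.** *Let $S$ be as in Definition 1, fix any permutation $\sigma$, and let $U$ be a uniformly random set of $m\ge nd_0/d$ columns. Then w.o.p. the submatrix of $S$ on $\sigma^{-1}(U)\times U$ has a doubly stochastic scaling that satisfies the hypotheses of Lemma B.1.*

*Proof.* Assume that $\sigma$ is the identity, and let $t=m/n$. We may include each index in $U$ independently with probability $t$, and then condition on $|U|=m$, an event of probability at least $1/(n+1)$. Generate $U$ in $O(\ell)$ rounds, each of which keeps the surviving indices independently with some probability $s\ge\frac12$.

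Consider a stage with cumulative density $t'\ge t$ and surviving set $U'$. The matrix $S_{U'U'}/t'$ has entries at most $1/d_0$. By Bernstein's inequality its margins, and $|U'|/(t'n)$, are $1+O(\ell/\sqrt{d_0})$ w.o.p. So the rows and columns of $X=B_{U'U'}/t'$ have squared length $O(1/d_0)$.

Let $\Pi$ be the diagonal projection of the next round, and let $\delta=\ell/\sqrt{d_0}$. If $\|X\|\le1$, two applications of (F3) give, w.o.p.,
$$\|\Pi X\Pi\|^2=\|\Pi X\Pi X^\top\Pi\|\le s\|\Pi XX^\top\Pi\|+\delta=s\|X^\top\Pi X\|+\delta\le s^2\|X\|^2+2\delta .$$
Each round thus increases $\|X\|^2$ by at most $8\delta$, and at the end $\|X\|\le1-\gamma+o(1)$. When $|U|=m$, the final $X$ equals $S_{UU}/t-\frac1m\mathbf 1\mathbf 1^\top$. Now apply Lemma B.2. □

### B.3 Proof of Proposition 2

Write $p=p_\theta$, and order the columns uniformly at random. Given the order, let $\mu_s$ be the law that draws the partners of the first $s$ columns from $\mu$ and completes the permutation from the conditional law under $p$. Thus $\mu_0=p$.

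Let $O$ be the first $s<k$ revealed entries. Let $T_s$ be the total variation distance between the laws of the next column's partner under $\mu(\cdot\mid O)$ and $p(\cdot\mid O)$. The order is independent of the sample from $\mu$, so Lemma B.3 shows that w.o.p. Lemma B.1(b) applies to $p(\cdot\mid O)$. Any two choices of the next partner then lead to laws at distance at most $6\tau$. Hence $\mathbb E\,\mathcal W(\mu_s,\mu_{s+1})\le6\tau\,\mathbb ET_s$, up to a negligible term.

Pinsker's inequality and the chain rule give $\sum_s\mathbb ET_s^2\le H/2$. By the triangle and Cauchy–Schwarz inequalities,
$$\mathbb E\,\mathcal W(p,\mu_k)\le6\tau\sqrt{nH}+n^{-10}.$$
On the first $k$ columns, $\mu_k$ has the same law as $\mu$, which proves (a). For the same reason $\mathcal W(\mu_k,\mu)\le n-k$, and the largest admissible $k$ gives (b). □

### B.4 Linear Statistics

**Lemma B.4.** *Let $S$ be as in Definition 1, and let $\mu(\sigma)\propto S^\sigma e^{F(\sigma)}$ with $F$ $\tilde O(1/d)$-Lipschitz. Let $A$ be a fixed matrix with $|A_{ij}|\le a_j\le1$ and $\sum_ja_j\le2d$. Then $\langle A,P_\sigma-S\rangle=\tilde O(\sqrt d)$ w.o.p. under $\mu$.*

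*Proof.* Adding $a_j$ to column $j$ does not change the statistic, so assume that $0\le A_{ij}\le2a_j$. Put $X=\langle A,P_\sigma\rangle$ and $k=\lfloor\sqrt d\rfloor$, and note that $\langle A,S\rangle\le4d$. For $|O|\le k$, Lemma B.1(a) gives
$$\mathbb E_\mu[X\mid O]\le2k+\langle A,S\rangle\big(1+\tilde O(d^{-1/2})\big)\le x,$$
for a number $x=\langle A,S\rangle+\tilde O(\sqrt d)\le5d$. Expanding $X^k$ one factor at a time yields $\mathbb EX^k\le x^k$. By Markov's inequality,
$$\mu(X>x+\ell^2\sqrt d)\le\big(1+\ell^2/(5\sqrt d)\big)^{-k},$$
which is negligible. The same argument for $-A$ gives the lower tail. □

## C Calibration

*Proof of Theorem 3.* **Step 1 (the likelihood ratio).** Let $B_k=(BB^\top)^kB=(SS^\top)^kS-J$, so that $K=\sum_{k\ge0}B_k$. By (F1), $\|B_k\|_\infty\le1/d$ and $\|K\|_\infty=\tilde O(1/d)$. By Lemma B.2, the matrix $(S_{ij}e^{K_{ij}})$ has a doubly stochastic scaling $S'$ with $S'_{ij}=S_{ij}(1+\tilde O(1/d))$. So $\eta$ is $(d/2,\gamma/2)$-expanding, and Theorem 1 applies to it with $B'=S'-J$.

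For $k\le\tau$, the entries of $(P_\sigma^\top S')^k$ and $(P_\sigma^\top S)^k$ differ by $\tilde O(d^{-2})$. By (A.1) at $w=\mathbf 1$, the difference between $\log\det(I-P_\sigma^\top B')$ and $\log\det(I-P_\sigma^\top B)$ is therefore $\tilde O(d^{-2})$-Lipschitz. Define the polynomial
$$\Phi(M)=\langle K,M\rangle-\sum_{k=1}^\tau\frac1k\operatorname{tr}\big((M^\top B)^k\big).$$
Expanding the log-determinant gives, up to a negligible error,
$$\log\frac{Q_\eta(\sigma)}{p_\theta(\sigma)}=\Phi(P_\sigma)+r'(\sigma),\tag{C.1}$$
with $r'$ $\tilde O(d^{-2})$-Lipschitz. The left side is $\tilde O(1/d)$-Lipschitz, so Lemma B.4 applies to both $p_\theta$ and $Q_\eta$.

**Step 2 (a small gradient).** Let $M$ be nonnegative with unit column sums. Up to a negligible error,
$$\nabla\Phi(M)=\sum_{k<\tau}\big(B_k-(BM^\top)^kB\big)=-\sum_{k<\tau}\sum_{m<k}(BM^\top)^m\,B(M-S)^\top B_{k-1-m}.$$
Since $M^\top\mathbf 1=\mathbf 1$ and $B\mathbf 1=0$, we have $(BM^\top)^m=BM^\top(SM^\top)^{m-1}$ for $m\ge1$. The rows of this matrix have absolute sums at most $2$. It follows that $|\Phi(M)|=\tilde O(n)$ and that, up to a negligible error,
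$$\|\nabla\Phi(M)\|_\infty\le2\tau^2\max_{k<\tau}\|B(M-S)^\top B_k\|_\infty.\tag{C.2}$$

For a set $V$ of columns, let $M_V(\sigma)$ agree with $P_\sigma$ on $V$ and with $S$ elsewhere. The $(a,b)$ entry of $B(M_V(\sigma)-S)^\top B_k$ is $d^{-2}\langle A,P_\sigma-S\rangle$, where
$$A_{ij}=d^2\,\mathbf 1\{j\in V\}\,B_{aj}(B_k)_{ib}.$$
Lemma B.4 applies with $a_j=d|B_{aj}|$. So for every fixed $V$, under either law, the right side of (C.2) is $\tilde O(d^{-3/2})$ w.o.p. at $M=M_V(\sigma)$.

That right side is convex in $M$, so the same bound holds on the segment between two such matrices. An optimal coupling for $\mathcal W_V$ now gives
$$\big|\mathbb E_{Q_\eta}\Phi(M_V)-\mathbb E_{p_\theta}\Phi(M_V)\big|\le\tilde O(d^{-3/2})\,\mathcal W_V(Q_\eta,p_\theta)+n^{-10}.\tag{C.3}$$

**Step 3 (extrapolation).** Let $V$ contain each column independently with probability $\rho$. Let $q(\rho)$ be the average over $V$ of $\mathbb E_{Q_\eta}\Phi(M_V)-\mathbb E_{p_\theta}\Phi(M_V)$. Since $\Phi$ has degree at most $\tau$, so does the polynomial $q$.

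Write $\Sigma=\mathrm{SKL}(p_\theta,Q_\eta)$ and $\rho_0=1-1/(4\tau^2)$. For $\rho\le\rho_0$ we have $|V|\le n-nd_0/d$ w.o.p. So (C.3) and Proposition 2(a) give
$$|q(\rho)|\le\tilde O(d^{-3/2})\sqrt{n\Sigma}+n^{-9}\qquad(0\le\rho\le\rho_0).$$
Markov's inequality for polynomials states that $\max_{[0,1]}|q'|\le2\tau^2\max_{[0,1]}|q|$. It implies $\max_{[0,1]}|q|\le2\max_{[0,\rho_0]}|q|$, so twice the bound above holds at $\rho=1$.

Finally, apply Proposition 2(b) to the term $r'$ in (C.1). This gives
$$\Sigma\le\tilde O(d^{-3/2})\sqrt{n\Sigma}+\tilde O(d^{-2})\big(\sqrt{n\Sigma}+n/d\big)+3n^{-9}.$$
Hence $\Sigma=\tilde O(n/d^3)$, and Pinsker's inequality bounds the total variation distance. □

## D Lower Bounds

*Proof of Theorem 4.* **Step 1 (the example).** Divide $[n]$ into blocks of size $d$, and join the blocks into $m=n/(2d)\ge2$ pairs. Put $S_{ij}=\alpha/d$ if $i$ and $j$ are in the same block, $S_{ij}=\beta/d$ if they are in the two blocks of one pair, and $S_{ij}=(1-\alpha-\beta)/(n-2d)$ otherwise. The matrix $B$ is symmetric, and its eigenvalues are $0$, $\alpha-\beta$ and $\alpha+\beta-(1-\alpha-\beta)/(m-1)$.

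Let $\theta=\log S$ for $(\alpha,\beta)=(0.2,0.1)$, and write $p=p_\theta$. For $\lambda\in\mathbb R^2$, let $\theta+\lambda$ denote the result of adding $\lambda_1$ to the entries of the first kind and $\lambda_2$ to those of the second kind. Its scaling $S_\lambda$ has the same form. Fix a constant $\lambda_0>0$ so small that, for $\|\lambda\|\le\lambda_0$, these scores are $(d,\frac12)$-expanding and have $0.05\le\alpha-\beta\le0.15$.

**Step 2 (reduction of (b) to $\|\lambda\|\le\lambda_0$).** If $\eta$ has a forbidden entry, the divergence is infinite. For finite $\eta$, $Q_\eta(\sigma)$ is the mass that the log-concave noise law gives to a fixed convex cone translated by $-\eta$. By (F4), $\eta\mapsto\mathrm{KL}(p\|Q_\eta)$ is convex.

This function is invariant under the group of row and column permutations that preserve $S$, and the orbits of that group on entries are the three kinds. Averaging $\eta$ over the group does not increase the divergence. We may therefore take $\eta=\theta+\lambda$.

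By Lemma B.1(a), the marginals of $p_{\theta+\lambda}$ are $S_\lambda\circ(1+\tilde O(1/d))$ for $\|\lambda\|\le\lambda_0$. Regard $\lambda$ as a matrix. For $\|\lambda\|=\lambda_0$,
$$\mathrm{KL}(p\|p_{\theta+\lambda})=\int_0^1\langle\lambda,S_{t\lambda}-S\rangle\,dt+\tilde O(n/d)\ge cn .$$
The inequality holds because the derivative of $\langle\lambda,S_{t\lambda}\rangle$ in $t$ is $n$ times the variance of a variable taking the values $\lambda_1,\lambda_2,0$, each with probability at least $c$.

By Theorem 1, $\log(Q_{\theta+\lambda}/p_{\theta+\lambda})$ has oscillation $\tilde O(n/d)$. Both laws have mass one, so its absolute value is also $\tilde O(n/d)$. Thus $\mathrm{KL}(p\|Q_{\theta+\lambda})$ is at least $cn$ on the circle $\|\lambda\|=\lambda_0$, and is $o(n)$ at $\lambda=0$. By convexity its minimum lies inside the circle.

From now on $\|\lambda\|\le\lambda_0$ and $F=\log(Q_{\theta+\lambda}/p)$.

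**Step 3 (independent counts).** Let $\mathcal F$ be generated by the entries of $\sigma$ whose row and column lie in different pairs. Given $\mathcal F$, the matchings inside the pairs are independent under $p$. In pair $s$, the numbers of entries between its two row blocks and its two column blocks form a $2\times2$ table $(n_{ab})$ whose margins are determined by $\mathcal F$. Let $k_s=n_{12}$. By symmetry, $F$ is a function of $\mathcal F$ and $k_1,\dots,k_m$.

By Lemma B.4, w.o.p. all margins are $0.3d+\tilde O(\sqrt d)$, and hence at least $d/4$. Work on this event. The conditional probabilities of $k_s$ satisfy
$$\frac{\mathbb P(k_s=k+1)}{\mathbb P(k_s=k)}=\frac14\cdot\frac{n_{11}n_{22}}{(n_{12}+1)(n_{21}+1)},$$
where the cells are those of the table with $n_{12}=k$. At the mode, all four cells are therefore at least $cd$. The second differences of the log-probabilities are at most $-c/d$ everywhere, and at least $-C/d$ within $O(\sqrt d)$ of the mode. With $b=\lceil\sqrt d\rceil$, it follows that
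$$\mathbb P(k_s=k\mid\mathcal F)\ge c/b\quad\text{on an interval of }3b\text{ integers}.\tag{D.1}$$

**Step 4 (slope and curvature).** In this step $B$, $\alpha$ and $\beta$ belong to $S_\lambda$. Let $\chi$ be $+1$ on the first block of pair $s$, $-1$ on the second, and $0$ elsewhere.

The determinant $\det(I-P_\sigma^\top B)$ depends only on the block averages of $P_\sigma$. Raising $k_s$ by one subtracts $\chi\chi^\top/d^2$ from the matrix of block averages, so the determinant is affine in $k_s$. This increase is achieved by one transposition. By the rank-one determinant formula, it multiplies the determinant by
$$1+\frac{2(\alpha-\beta)}d+\frac{(\alpha-\beta)^2}{d^2}\,\chi^\top(I-P_\sigma^\top B)^{-1}P_\sigma^\top\chi .$$
The last term is at most $4(\alpha-\beta)^2/d$ in absolute value, so the factor lies in $[1+c/d,\,1+C/d]$. The log-determinant therefore has slope at least $c/d$ in $k_s$. As the logarithm of an affine function, it has second derivative at most $-c/d^2$.

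By Theorem 1, $F$ is the sum of this log-determinant, the term $\langle\lambda,P_\sigma\rangle$, which is affine in $k_s$, and a remainder that changes by $\tilde O(d^{-2})$ per unit of $k_s$. With the other counts fixed, we obtain
$$F(k+b)-2F(k)+F(k-b)\le-cb^2/d^2+\tilde O(b/d^2)\le-c/d,\tag{D.2}$$
$$F(k+1)-F(k)\ge c/d\qquad\text{when }\lambda=0.\tag{D.3}$$

**Step 5 (the divergence).** Given $\mathcal F$, let $Y_1,\dots,Y_m$ be the martingale differences of $F$ under $p$ as $k_1,\dots,k_m$ are revealed. By independence, $Y_s$ as a function of $k_s$ inherits (D.2), and also (D.3) when $\lambda=0$.

Split the interval in (D.1) into $b$ triples with spacing $b$. By (D.2), each triple contains a point where $|Y_s|\ge c/d$. When $\lambda=0$, (D.3) improves this to $|Y_s|\ge c/\sqrt d$. These bounds thus hold with conditional probability at least $c$. Since $e^x\ge1+x+c\min\{x^2,1\}$,
$$\mathbb E_p[e^{Y_s}\mid\mathcal F,k_1,\dots,k_{s-1}]\ge1+c/d^2,$$
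and the right side can be replaced by $1+c/d$ when $\lambda=0$. The chain rule gives
$$\mathrm{KL}(p\|Q_{\theta+\lambda})\ge\mathbb E_p\,\mathrm{KL}\big(p(\cdot\mid\mathcal F)\,\|\,Q_{\theta+\lambda}(\cdot\mid\mathcal F)\big)=\mathbb E_p\log\mathbb E_p\big[e^{\sum_sY_s}\mid\mathcal F\big].$$
This is at least $cm/d^2$, and at least $cm/d$ when $\lambda=0$. That proves (b) and the first claim of (a).

**Step 6 (singularity).** Let $\lambda=0$ and $d=o(\sqrt n)$, so that $m\to\infty$. By (D.1), each $k_s$ can be drawn by first tossing a coin with success probability $c$, and on success choosing uniformly from a fixed interval of $b$ integers. With probability $1-o(1)$ there are $m'\ge cm$ successes. Condition on $\mathcal F$, on the coins and on the counts whose coins failed. The remaining counts are then uniform on a product of $m'$ chains of $b$ points.

By (D.3), the points where $F$ lies in a given interval shorter than $c/d$ form an antichain. The largest antichain in a product of chains is a level set of the coordinate sum (de Bruijn et al., 1951). Its probability is a point mass of a sum of $m'$ independent uniform variables on $b$ points, and so is $O(1/(b\sqrt{m'}))=O(n^{-1/2})$.

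For each fixed $a\ge1$, it follows that $p(|F|\le a)\le O(ad/\sqrt n)+o(1)\to0$. Finally,
$$1-\mathrm{TV}(p,Q_\theta)=\sum_\sigma\min\{p(\sigma),Q_\theta(\sigma)\}\le p(|F|\le a)+2e^{-a}.$$
Letting $n\to\infty$ and then $a\to\infty$ completes the proof. □
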